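\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\integer}{\mathbb{Z}}
\newcommand{\1}{{\bf 1}}
\newcommand{\dd}{{\rm d}}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\dist}{dist}

\title{Consensus under quantized behaviours: exact criteria on undirected graphs and undecidability on directed graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the opinion dynamics of Ceragioli and Frasca, in which each individual sees only the rounded opinions of its neighbours. They proved that all solutions reach consensus on complete and on complete bipartite graphs, and asked for a necessary and sufficient condition. We answer this question for both of their notions of solution. On a weighted undirected graph without isolated nodes, all Krasovskii solutions converge to consensus if and only if the adjacency matrix has exactly one positive eigenvalue. For unit weights, this means that the graph is complete multipartite. For Carath\'eodory solutions on undirected graphs we give a different, combinatorial criterion, whose verification is coNP-complete for integer weights. On directed graphs, no computable criterion exists: for either notion of solution, it is undecidable whether all solutions converge to consensus. This holds for strongly connected regular graphs with unit weights, and also for a fixed number of individuals with rational weights.
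\end{abstract}

\section{Introduction}

People rarely observe each other's opinions. They observe votes, purchases and other discrete behaviours. Ceragioli and Frasca~\cite{CF} isolated the effect of this limitation in the model
\begin{equation}\label{eq:dynamics}
\dot x_i(t)=\sum_j a_{ij}\,[q(x_j(t))-x_i(t)],\qquad i=1,\dots,N,
\end{equation}
where $a_{ij}\ge0$, $a_{ii}=0$ and $q(s)=\lfloor s+\frac12\rfloor$. Without the quantizer $q$, connectivity is enough to drive all opinions to a common value. With it, they showed that disagreement can persist even on a path. They also proved that every solution converges to consensus on complete and complete bipartite graphs with uniform weights. Their paper ends with an open problem: find a necessary and sufficient condition for consensus.

Our aim is to solve this problem. As in the consensus theorems of~\cite{CF}, we ask that \emph{every} solution from \emph{every} initial condition converge to a multiple of $\1=(1,\dots,1)^\top$. Since~\eqref{eq:dynamics} is discontinuous, the question arises both for Carath\'eodory solutions and for the larger class of Krasovskii solutions. Throughout, every individual has at least one neighbour, and \emph{undirected} means $a_{ij}=a_{ji}$.

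Our \emph{first} result is a spectral criterion (Theorem~\ref{th:K}). On an undirected graph, all Krasovskii solutions converge to consensus if and only if $A=(a_{ij})$ has exactly one positive eigenvalue. With unit weights these graphs are the complete multipartite ones. Thus the two families found in~\cite{CF} share one explanation, and consensus can fail as soon as two non-adjacent individuals have different neighbours.

Our \emph{second} result concerns Carath\'eodory solutions on undirected graphs (Theorem~\ref{th:C}). They switch finitely many times and converge. They all reach consensus if and only if the individuals cannot be split into two camps so that everyone has at least half of their weight in their own camp, and someone has more than half. For integer weights, checking this is coNP-complete.

Our \emph{third} result is that on directed graphs the problem has no effective answer (Theorem~\ref{th:U}). From any two-counter machine we build a strongly connected regular graph with unit weights. If the machine runs forever, all Krasovskii solutions converge to consensus. If it halts, a piecewise smooth Carath\'eodory solution stays away from consensus. The undecidability therefore does not depend on which of the two notions of solution one prefers.

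\paragraph{Relations with the literature.}
After~\cite{CF}, the model was analysed on line graphs in~\cite{CFP}, and limit cycles and Zeno solutions were found for binary actions in~\cite{CCFP}. We know of no earlier necessary and sufficient condition for general graphs. The result closest to Theorem~\ref{th:K} is in~\cite{CVLM}. There $q$ is replaced by a nondecreasing Lipschitz function, and non-consensus equilibria are excluded by an inequality between its Lipschitz constant and the second eigenvalue of the normalized adjacency matrix. Our condition is the formal limit of that inequality for infinite slope. We prove that it governs all trajectories of the discontinuous system, and that it is necessary for the given quantizer. The graphs with one positive eigenvalue were identified by Smith~\cite{Smith}. Our proofs use Hopfield's energy~\cite{Hopfield}, an averaging in the spirit of Zames--Falb multipliers~\cite{ZF}, and the mountain pass idea~\cite{AR}. The partitions of Theorem~\ref{th:C} are variants of cohesive sets~\cite{Morris} and satisfactory partitions~\cite{BTV}; similar conditions govern weighted-median dynamics~\cite{Mei}.

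Stability questions are known to be undecidable for discrete-time saturated linear systems~\cite{BBKT}, polynomial vector fields~\cite{Korda,SLL} and signed Hawkes processes~\cite{BK}. We borrow the encoding of machines by piecewise affine maps~\cite{KCG}, the two-phase clock of~\cite{Branicky}, the use of dither~\cite{ZS}, and Smale's idea of embedding arbitrary dynamics in a monotone system~\cite{Smale}. The difficulty specific to~\eqref{eq:dynamics} is that the only thing we may choose is who listens to whom: all interactions are attractive and equally strong. Moreover, one and the same graph must control all sliding motions in one case and admit a solution without sliding in the other.

\paragraph{Outline of the paper.}
Section~\ref{sec:basic} recalls the notions of solution and proves a dissipation estimate. Section~\ref{sec:undirected} treats undirected graphs and Section~\ref{sec:directed} directed ones. Section~\ref{sec:conclusion} discusses what remains open.

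\section{Basic properties of the dynamics}\label{sec:basic}

Let $d_i=\sum_ja_{ij}>0$ and $D={\rm diag}(d_i)$. We call the points of $\integer+\frac12$ \emph{thresholds}. Put $Q(s)=[s-\frac12,s+\frac12]$ if $s$ is a threshold, and $Q(s)=\{q(s)\}$ otherwise. A locally absolutely continuous function $x$ is a \emph{Krasovskii solution} of~\eqref{eq:dynamics} if, for some measurable \emph{selection} $v$,
\begin{equation}\label{eq:K}
\dot x=Av-Dx,\qquad v_i\in Q(x_i)\quad\text{for almost all }t.
\end{equation}
It is a \emph{Carath\'eodory solution} if one can take $v_i=q(x_i)$. A \emph{Krasovskii equilibrium} is a constant Krasovskii solution. Solutions of both kinds exist from every initial condition, are bounded, and extend to $[0,\infty)$ \cite[Theorem~1]{CF}. A solution that enters a \emph{consensus cube} $(k-\frac12,k+\frac12)^N$, $k\in\integer$, stays there and converges to $k\1$.

We write $\Sign(w)=\{\sign w\}$ for $w\ne0$ and $\Sign(0)=[-1,1]$. We shall often use that a scalar Lipschitz function $w$ has $\dot w=0$ almost everywhere on $\{w=0\}$. In particular $\frac{\dd}{\dd t}|w|=s\dot w$ almost everywhere, for any selection $s\in\Sign(w)$.

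\begin{lemma}[Limit solutions]\label{lem:limit}
Let $x$ be a Krasovskii solution with selection $v$, and let $t_n\to\infty$. Along a subsequence, $x(t_n+\cdot)$ converges locally uniformly and $v(t_n+\cdot)$ converges weakly in $L^2_{\rm loc}$. The limit $(\bar x,\bar v)$, which we call a \emph{limit solution}, is bounded and satisfies~\eqref{eq:K} on $\real$. If every limit solution has the form $\bar x\equiv c\1$ with $2c\in\integer$, then $x$ converges to consensus.
\end{lemma}

\begin{proof}
The functions $x,\dot x,v$ are bounded, which gives the subsequence, and the linear equation passes to the limit. Fix $t$. The set $Q(s)$ is a closed interval that contains $Q(s')$ for all $s'$ near $s$. Hence $\bar v_i(u)\in Q(\bar x_i(t))$ for almost all $u$ near $t$, and $\bar v_i(t)\in Q(\bar x_i(t))$ if $t$ is a Lebesgue point of $\bar v$. Under the last hypothesis, the $\omega$-limit set of $x$ lies in a discrete set of consensus points. Being connected, it is a single point.
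\end{proof}

Let $\varphi(s)=\int_0^sq$ and let $\varphi^*$ be its convex conjugate. The function $\varphi^*$ is finite, and $\varphi^*(k)=k^2/2$ for $k\in\integer$. Since $Q=\partial\varphi$, the function
$$G(s,v)=\varphi(s)+\varphi^*(v)-sv$$
is nonnegative and vanishes exactly when $v\in Q(s)$. It is convex in each variable separately. For symmetric $A$ we define the energy
$$E(v)=\sum_id_i\varphi^*(v_i)-\tfrac12v^\top Av .$$
A selection is only measurable, so $E(v(t))$ cannot be differentiated. The next lemma gets around this.

\begin{lemma}[Dissipation]\label{lem:diss}
Let $A$ be symmetric and let $x$ be a Krasovskii solution with selection $v$.
\begin{itemize}
\item[(i)] For every $\lambda>\max_jd_j$ and every $i$,
$$\int_0^\infty\!\!\int_0^\infty e^{-\lambda|t-u|}\,G(x_i(u),v_i(t))\,\dd u\,\dd t<\infty .$$
\item[(ii)] $E(v(t))$ is nonincreasing on the set of Lebesgue points of $v$.
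\end{itemize}
\end{lemma}

\begin{proof}
For bounded $y$ put $\langle y\rangle(t)=\lambda\int_0^\infty e^{-\lambda h}y(t+h)\,\dd h$, so that $\frac{\dd}{\dd t}\langle y\rangle=\lambda(\langle y\rangle-y)$. Let $\xi=\langle x\rangle$, $z=\langle v\rangle$, $f_i=\langle\varphi(x_i)\rangle$ and $g_i=\langle\varphi^*(v_i)\rangle$. Averaging~\eqref{eq:K} gives
$$Az=\lambda(\xi-x)+D\xi .$$
Define
\begin{align*}
P_i&=\varphi(x_i)+g_i-x_iz_i=\lambda\int_0^\infty e^{-\lambda h}G(x_i(t),v_i(t+h))\,\dd h\ \ge0,\\
R_i&=f_i+\varphi^*(v_i)-\xi_iv_i=\lambda\int_0^\infty e^{-\lambda h}G(x_i(t+h),v_i(t))\,\dd h\ \ge0,\\
M_i&=f_i+g_i-\xi_iz_i .
\end{align*}
Expanding, and using $\varphi(x_i)+\varphi^*(v_i)=x_iv_i$, we find almost everywhere
\begin{gather*}
\dot M_i=\lambda(2M_i-P_i-R_i),\qquad (z_i-v_i)(\xi_i-x_i)=P_i+R_i-M_i,\\
g_i-\varphi^*(v_i)-\xi_i(z_i-v_i)=M_i-R_i .
\end{gather*}
By the symmetry of $A$,
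\begin{align*}
\frac{\dd}{\dd t}\Big(\sum_id_ig_i-\tfrac12z^\top Az\Big)
&=\lambda\sum_i\big[d_i(g_i-\varphi^*(v_i))-(z_i-v_i)(Az)_i\big]\\
&=\lambda\sum_i\big[d_i(M_i-R_i)-\lambda(P_i+R_i-M_i)\big].
\end{align*}
Therefore the bounded Lipschitz function
$$V_\lambda=\sum_id_ig_i-\tfrac12z^\top Az-\tfrac12\sum_i(\lambda+d_i)M_i$$
satisfies
$$\dot V_\lambda=-\frac\lambda2\sum_i\big[(\lambda-d_i)P_i+(\lambda+d_i)R_i\big]\le0 .$$
So $P_i$ and $R_i$ are integrable on $[0,\infty)$, which is (i).

Now let $t$ be a Lebesgue point of $v$ and let $\lambda\to\infty$. Then $z_i(t)\to v_i(t)$ and $g_i(t)\to\varphi^*(v_i(t))$. Moreover $M_i=\langle x_iv_i\rangle-\xi_iz_i$, that is,
$$M_i(t)=\lambda\int_0^\infty e^{-\lambda h}\,(x_i(t+h)-\xi_i(t))\,(v_i(t+h)-v_i(t))\,\dd h .$$
Since $x$ is Lipschitz, $|x_i(t+h)-\xi_i(t)|=O(h+1/\lambda)$, and hence $\lambda M_i(t)\to0$. Thus $V_\lambda(t)\to E(v(t))$, and (ii) follows from the monotonicity of $V_\lambda$.
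\end{proof}

\section{Consensus on undirected graphs}\label{sec:undirected}

\subsection{Krasovskii solutions}

Despite Lemma~\ref{lem:diss}, Krasovskii solutions on undirected graphs need not converge. A description of the equilibria is therefore not enough.

\begin{example}[5-path graph: no convergence]
On the path with five nodes and unit weights, take $x(0)=(0,\frac14,\frac12,\frac34,1)^\top$ and $v=(0,0,v_3(t),1,1)^\top$, where $v_3$ alternates between $\frac14$ and $\frac34$ on intervals of length one. Then $x_1,x_3,x_5$ are constant, $x_2\in[\frac18,\frac38]$ and $x_4\in[\frac58,\frac78]$. So~\eqref{eq:K} holds, and $x_2,x_4$ oscillate forever.
\end{example}

\begin{theorem}[Spectral criterion]\label{th:K}
Let $A$ be symmetric, with all $d_i>0$. The following are equivalent.
\begin{itemize}
\item[(a)] Every Krasovskii solution of~\eqref{eq:dynamics} converges to consensus.
\item[(b)] Every Krasovskii equilibrium is a consensus point.
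\item[(c)] $A$ has exactly one positive eigenvalue, counted with multiplicity.
\end{itemize}
If all $a_{ij}\in\{0,1\}$, they are also equivalent to:
\begin{itemize}
\item[(d)] The graph is complete multipartite.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (a) implies (b). Put $f(s)=s^\top As$ and $H=\{z:\1^\top Az=0\}$. Since $f(\1)>0$, we have $\real^N=\real\1\oplus H$, and by the law of inertia (c) holds if and only if $f\le0$ on $H$.

\smallskip
(b)$\Rightarrow$(c). Suppose that $f(\psi)>0$ for some $\psi\in H$. Then $f$ is positive definite on the plane spanned by $\1$ and $\psi$. This plane meets the boundary of $[-1,1]^N$ in a connected curve through $\1$ and $-\1$, on which $f>0$.

Let $T(s)$ be the Euclidean projection of $s+As/\|A\|$ onto $[-1,1]^N$. For $s$ in this cube and $\delta=T(s)-s$, the projection inequality gives $\delta^\top As\ge\|A\|\,\|\delta\|^2$. Hence
\begin{equation}\label{eq:ascent}
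f(T(s))-f(s)=2\delta^\top As+\delta^\top A\delta\ge\|A\|\,\|\delta\|^2 .
\end{equation}
As $A\1$ has positive entries, $T$ maps a neighbourhood of $\1$ to $\1$, and a neighbourhood of $-\1$ to $-\1$. So the points whose orbits reach $\1$, and those whose orbits reach $-\1$, form disjoint relatively open subsets of the cube. Some point of the curve belongs to neither. By~\eqref{eq:ascent}, any cluster point $s$ of its orbit satisfies $T(s)=s$ and $f(s)>0$, and by construction $s\ne\pm\1$.

The equality $T(s)=s$ says that $s_i\in\Sign((As)_i)$ for all $i$. Thus
$$x^*=\tfrac12(\1+D^{-1}As)\in[0,1]^N$$
is a Krasovskii equilibrium, with selection $\frac12(\1+s)$. If it were a consensus point, then $D^{-1}As=\gamma\1$ for some $\gamma$. But $\gamma=0$ contradicts $f(s)>0$, and $\gamma\ne0$ forces $s=\pm\1$.

\smallskip
(c)$\Rightarrow$(b). Since $f$ is negative semidefinite on $H$, a vector $z\in H$ with $f(z)\ge0$ has $Az$ orthogonal to $H$. It is also orthogonal to $\1$. Thus
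\begin{equation}\label{eq:null}
z\in H,\quad f(z)\ge0\quad\Longrightarrow\quad Az=0 .
\end{equation}
Let $Av^*=Dx^*$ with $v_i^*\in Q(x_i^*)$. Put $c=\sum d_iv^*_i/\sum d_i$, which also equals $\sum d_ix^*_i/\sum d_i$. Then $z=v^*-c\1\in H$ and $Az=D(x^*-c\1)$. Since $Q$ is monotone,
$$f(z)=\sum_id_i(v_i^*-c)(x_i^*-c)=\frac{\sum_{i,j}d_id_j(v^*_i-v^*_j)(x^*_i-x^*_j)}{2\sum_id_i}\ge0 .$$
By~\eqref{eq:null},
\begin{equation}\label{eq:equil}
A(v^*-c\1)=0,\qquad x^*=c\1 .
\end{equation}

(c)$\Rightarrow$(a). Let $(x,v)$ be a limit solution of a given Krasovskii solution. Lemma~\ref{lem:diss}(i) and the weak lower semicontinuity of convex integrals give
$$G(x_i(u),v_i(t))=0\qquad\text{for almost all }(u,t)\in\real^2 .$$
Let $(x^*,v^*)$ be a cluster point of the averages of $(x,v)$ over $[0,t]$ as $t\to\infty$. Averaging~\eqref{eq:K} gives $Av^*=Dx^*$. Jensen's inequality, applied in each variable of $G$, gives
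$$v_i^*\in Q(x_i(u))\ \text{ for all }u,\qquad v_i(t)\in Q(x_i^*)\ \text{ for almost all }t,\qquad v_i^*\in Q(x_i^*).$$
In particular~\eqref{eq:equil} holds for some $c$.

If $c$ is not a threshold, then $v(t)=q(c)\1$ almost everywhere. Since $x$ is bounded on $\real$, it follows that $x\equiv q(c)\1$.

If $c$ is a threshold, put $y=x-c\1$ and $z=v^*-c\1$, so that $|z_i|\le\frac12$. Whenever $y_i(u)\ne0$, the inclusion $v_i^*\in Q(x_i(u))$ forces $z_i=\frac12\sign y_i(u)$. Thus $|y_i|=2z_iy_i$ at all times. Since $Az=0$,
$$\frac{\dd}{\dd t}\|y\|_1=2z^\top\big(A(v-c\1)-Dy\big)=-\sum_id_i|y_i|\le-(\min_id_i)\|y\|_1 .$$
As $y$ is bounded on $\real$, we get $y\equiv0$. Lemma~\ref{lem:limit} now yields (a).

\smallskip
(c)$\Leftrightarrow$(d). This is Smith's theorem~\cite{Smith}, and it follows quickly from the above. Under (c), if $i$ and $j$ are not adjacent, then~\eqref{eq:null} applies to $z=e_i/d_i-e_j/d_j$ and shows that they have the same neighbours. So non-adjacency is an equivalence relation, which is (d). Conversely, under (d) the matrix $A$ is $\1\1^\top$ minus a positive semidefinite matrix, so it has at most one positive eigenvalue.
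\end{proof}

\subsection{Carath\'eodory solutions}

A time $t>0$ is a \emph{switching time} of a Carath\'eodory solution if $v=(q(x_i))_i$ is not almost everywhere constant in any neighbourhood of $t$. Following~\cite{CF}, an \emph{extended equilibrium} is a point $D^{-1}Ak$ with $k\in\integer^N$ and $\|D^{-1}Ak-k\|_\infty\le\frac12$. A \emph{cohesive split} is a partition of the nodes into two nonempty sets such that every node $i$ has weight at least $d_i/2$ in its own set, with strict inequality for at least one node.

\begin{theorem}[Combinatorial criterion]\label{th:C}
Let $A$ be symmetric, with all $d_i>0$.
\begin{itemize}
\item[(i)] Every Carath\'eodory solution has finitely many switching times and converges to an extended equilibrium.
\item[(ii)] All Carath\'eodory solutions converge to consensus if and only if the graph has no cohesive split.
\item[(iii)] For integer weights written in binary, deciding this property is coNP-complete.
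\end{itemize}
\end{theorem}

\begin{proof}
(i) Here $v$ takes finitely many values. By Lemma~\ref{lem:diss}(ii), $E(v(t))$ agrees almost everywhere with a step function with finitely many steps. Let $\Sigma$ be the relatively closed set of switching times in an open interval on which this function is constant. We show that $\Sigma$ is empty.

Suppose first that $t\in\Sigma$ is isolated, with $v=k$ just before $t$ and $v=k'\ne k$ just after. If $k_i\ne k_i'$, then $x_i(t)=(k_i+k_i')/2$. Therefore
$$E(k')-E(k)=-\tfrac12\sum_i(k_i'-k_i)\big(\dot x_i(t^-)+\dot x_i(t^+)\big).$$
When $k_i\neq k_i'$, each one-sided derivative is zero or has the sign of $k_i'-k_i$. On the side where $q(x_i)$ takes the lower value, $x_i$ is below the threshold. There it is a nonconstant solution of a scalar affine equation, so its derivative is not zero. Hence $E(k')<E(k)$, a contradiction.

Suppose now that $\Sigma\neq\emptyset$. Choose $t\in\Sigma$ for which the set $I$ of coordinates lying on thresholds has the least cardinality. Near $t$, the other coordinates avoid the thresholds. By minimality, $x_i=x_i(t)$ for all $i\in I$ at all points of $\Sigma$ near $t$. Since $t$ is not isolated, there are three such points $t_1<t_2<t_3$. On each component of $(t_1,t_3)\setminus\Sigma$, every $x_i$ with $i\in I$ is monotone and has equal end values, so it is constant. Then $v$ is constant on $(t_1,t_3)$, contradicting $t_2\in\Sigma$.

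So there are finitely many switching times. After the last one $v$ equals some $k$ almost everywhere, and $x$ converges to the extended equilibrium $D^{-1}Ak$.

\smallskip
(ii) Every extended equilibrium $D^{-1}Ak$ is the limit of the solution with $x(0)=k$. We must therefore show that a non-consensus extended equilibrium exists exactly when a cohesive split does. Given a split, the indicator vector $k$ of one of its sets gives such an equilibrium.

Conversely, let $D^{-1}Ak$ be a non-consensus extended equilibrium. Let $S$ and $S'$ be the disjoint sets where $k$ is largest and smallest. Each node of $S$ has at least half of its weight in $S$, and likewise for $S'$. Among the partitions that separate $S$ from $S'$, take one of least cut weight. In any such minimizer every node has at least half of its weight in its own set. We are done unless equality holds at all nodes. In that case some node lies outside $S\cup S'$, since otherwise $D^{-1}Ak=\frac12(\max_i k_i+\min_i k_i)\1$. Moving that node to the other set gives another minimizer, in which equality fails at its neighbours.

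\smallskip
(iii) A cohesive split certifies failure of the property. For hardness we use the NP-complete problem \textsc{Partition}~\cite{Karp}: given positive integers $w_1,\dots,w_m$, are there signs with $\sum_jw_js_j=0$? Take a pair of nodes for each $i$, joined with weight $2w_i^2+1$. Join nodes of different pairs $i,j$ with weight $w_iw_j$. Encode a partition by a vector $s$ of signs. A node $\nu$ has at least half of its weight in its own set when $s_\nu(As)_\nu\ge0$. The two nodes of a pair receive the same contribution from the other pairs, so they can both satisfy this only if they have a common sign $s_i$. Then
$$s_\nu(As)_\nu=2w_is_i\sum_jw_js_j+1 .$$
If both signs occur, these numbers are all nonnegative exactly when $\sum_jw_js_j=0$, and in that case they are positive.
\end{proof}

\begin{example}[The two criteria differ]
Take a triangle on $\{1,2,3\}$ and attach node $4$ to node $3$, with unit weights. There is no cohesive split, so all Carath\'eodory solutions reach consensus. The graph is not complete multipartite, and indeed $(\frac12,\frac12,\frac12,\frac34)^\top$ is a Krasovskii equilibrium, with selection $(\frac14,\frac14,\frac34,1)^\top$.
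\end{example}

\section{Undecidability on directed graphs}\label{sec:directed}

A two-counter machine is a finite program acting on two nonnegative integers, which it can increment, test for zero, and decrement when positive. It is undecidable whether a given machine halts when started with zero counters. There is also a fixed machine for which halting is undecidable as a function of the initial value of the first counter~\cite{Minsky}.

\begin{theorem}[Undecidability of consensus]\label{th:U}
There is an algorithm that transforms a two-counter machine into a strongly connected directed graph, with unit weights, no self-loops, and all in-degrees and out-degrees equal, such that:
\begin{itemize}
\item[(a)] if the machine does not halt, every Krasovskii solution of~\eqref{eq:dynamics} converges to consensus;
\item[(b)] if it halts, some Carath\'eodory solution, with finitely many switching times in each bounded interval, satisfies $\liminf_{t\to\infty}\dist(x(t),\real\1)>0$.
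\end{itemize}
Hence, for either notion of solution, it is undecidable whether all solutions converge to consensus. Moreover, there is a fixed $N$ for which both problems are undecidable on graphs with $N$ nodes and rational weights.
\end{theorem}

On a regular graph, an exponential change of time and scale turns~\eqref{eq:dynamics} near $\frac12\1$ into $X'\in A\Sign(X)$. Persistent disagreement then corresponds to linear growth of $X$ across the consensus line. We first build a relay system that grows only when a computation halts. We then bring it to a normal form, and finally embed it in a graph.

\subsection{From machines to relay systems}

A \emph{median function} on $\real^n$ is a function built from the coordinates by rational linear combinations and by the median $\med$ of three arguments. Such functions are odd, positively homogeneous and Lipschitz. A \emph{relay system} has the form
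$$\dot z=\sum_{k=1}^m\gamma_ks_k,\qquad s_k\in\Sign(f_k(z)),$$
with $\gamma_k\in\mathbb{Q}^n$ and median functions $f_k$. For $\varepsilon\ge0$, an \emph{$\varepsilon$-solution} is a Lipschitz function on $[0,\infty)$ with $\dot z=\sum\gamma_ks_k$, where the $s_k\in[-1,1]$ are measurable and $s_k=\sign f_k(z)$ whenever $|f_k(z)|>\varepsilon$. A \emph{solution} is a $0$-solution. As in Lemma~\ref{lem:limit}, if $\varepsilon_n\to0$, any sequence of $\varepsilon_n$-solutions with bounded initial values has a subsequence converging locally uniformly to a solution. We call the system
\begin{itemize}
\item \emph{quiet} if its only solution with $z(0)=0$ is $z\equiv0$;
\item \emph{escaping} if there are $z^\circ$ and $\varepsilon>0$ such that every $\varepsilon$-solution with $z(0)=z^\circ$ satisfies $\liminf_{t\to\infty}\|z(t)\|/t>0$.
\end{itemize}

\begin{proposition}[Simulation]\label{prop:machine}
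From a two-counter machine one can compute a relay system that is quiet if the machine does not halt, and escaping if it halts.
\end{proposition}

\begin{proof}
\emph{Encoding.} Label the instructions $0,\dots,L-1$, with $L\ge2$ and $0$ the first one, and let the label $L$ mean halting. Encode label $\ell$ and counters $c_1,c_2$ by
$$\xi=(\ell/L,\ 1-2^{-c_1},\ 1-2^{-c_2}).$$
The initial configuration is $\xi=0$. Consider the boxes $B=\{\ell/L\}\times I_1\times I_2$, where $\ell<L$ and each $I_j$ is $\{0\}$ or $[\frac12,1]$. On each box, one step of the machine is given by a rational affine map $F_B$ with $F_B(B)\subset[0,1]^3$. On $[-1,1]^3$ put $\chi_B(\xi)=\max\{0,1-2L\dist_\infty(\xi,B)\}$ and
$$F=\sum_B\med(F_B,\chi_B,-\chi_B),\qquad h(\xi)=\tfrac12\Big(\xi_1-1+\frac1{2L}\Big),$$
with the median taken componentwise. Distinct boxes are at distance at least $1/L$, so at most one $\chi_B$ is positive at each point. Thus $F$ is a continuous self-map of $[-1,1]^3$ that equals $F_B$ on $B$. Also $|h|\le1$, and:
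\begin{itemize}
\item[(F1)] if $h(\xi)\ge0$, then $F(\xi)=0$;
\item[(F2)] $h(F^k(0))<0$ as long as the machine has not halted, and $h(F^T(0))>0$ if it halts at step $T$.
\end{itemize}

Introduce a scale variable $r$ and write $[f]=\med(f,r,-r)$. The map $(F,h)$ is built from affine functions by linear combinations, maxima and minima. Let the integer $\Lambda$ bound all intermediate values on $[-1,1]^3$. Replace $\xi$ by $p\in\real^3$, each constant term $c$ by $cr$, each $\max(f,g)$ by $\med(f,g,\Lambda r)$ and each $\min(f,g)$ by $\med(f,g,-\Lambda r)$. Finally apply $[\,\cdot\,]$. We get median functions $\Phi_1,\dots,\Phi_4$ with $|\Phi_j|\le|r|$ everywhere and
$$\Phi(r,p)=r\,\big(F(p/r),h(p/r)\big)\qquad\text{if }r>0,\ \|p\|_\infty\le r .$$

\emph{The system.} The state $z$ consists of $r$, a clock $(a,b)\in\real^2$, and registers $p\in\real^3$, $y\in\real^4$. Put
$$\delta_\pm=2(r+[r\pm4a]),\qquad \Gamma(e,\delta)=2\Sign(e+\delta)+2\Sign(e-\delta).$$
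The gate $\Gamma$ vanishes if $|e|<|\delta|$, equals $4\sign e$ if $\delta=0\ne e$, and never has the sign opposite to that of $e$. For $r>0$, we have $\delta_+=0$ when $a\le-r/2$, and $\delta_+=4r$ when $a\ge0$. The same holds for $\delta_-$ with $a$ replaced by $-a$. The equations are
\begin{gather*}
\dot r=\pi,\qquad \dot a\in\pi-\Sign(b),\qquad \dot b\in\Sign(a),\\
\dot y_j\in\Gamma(\Phi_j-y_j,\delta_+)\quad(j\le4),\qquad
\dot p_j\in\Gamma([y_j]-p_j,\delta_-)\quad(j\le3),
\end{gather*}
where the first two use the same value
$$\pi\in\tfrac14\Sign(r)+\tfrac14\Sign\big(\med(y_4,\,2a-r,\,-r)\big).$$
For $r>0$ we have $\pi\in[0,\frac12]$. Moreover $\pi=0$ if $y_4<0$ or $a<r/2$, and $\pi=\frac12$ if $y_4>0$ and $a>r/2$. The case $r<0$ follows by oddness.

Along any solution, $|r|$ is therefore nondecreasing. The quantity
$$\kappa=|a|+|b|-|r|$$
is constant. Indeed $\dot\kappa=(s_a-s_r)\pi$, where $s_a\in\Sign(a)$ and $s_r\in\Sign(r)$. Almost everywhere on $\{r=0\}$ we have $\pi=\dot r=0$, and elsewhere $\pi\ne0$ implies $a/r\ge\frac12$. Finally, the registers never move away from their targets, which lie in $[-|r|,|r|]$. Hence the set
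$$\mathcal R=\{\|p\|_\infty\le|r|,\ \|y\|_\infty\le|r|,\ |\kappa|\le|r|/4\}$$
is forward invariant.

\emph{One cycle.} Consider a solution in $\mathcal R$ with $r>0$. The clock turns counterclockwise and crosses the axes transversally, with $\frac12\le|\dot a|\le\frac32$ and $|\dot b|=1$. A \emph{cycle} consists of a half-turn with $a<0$ and the following half-turn with $a>0$. Its duration lies between two absolute positive multiples of the value $r_0$ of $r$ at its start. In each half-turn, $|a|\ge r/2$ on an interval during which $b$ travels a distance at least $2(r_0/2+\kappa)\ge r_0/2$. This interval is long enough for a register with speed $4$ to cover the distance $2r_0$.

In the first half-turn $r$ and $p$ are constant, so $y$ reaches $\Phi(r,p)$ and stays there. In the second, $y$ is constant and $p$ reaches $(y_1,y_2,y_3)$. Let $\xi=p/r$ at the start of the cycle. Using (F1), we conclude:
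\begin{itemize}
\item if $h(\xi)<0$, the cycle leaves $r$ unchanged and replaces $\xi$ by $F(\xi)$;
\item if $h(\xi)\ge0$, it replaces $\xi$ by $0$;
\item if $h(\xi)>0$, it also multiplies $r$ by at least $5/4$.
\end{itemize}

\emph{The machine does not halt.} Suppose that a nonzero solution starts at the origin. It stays in $\mathcal R$. After a time shift and a change of sign, $z(0)=0$ and $r(t)>0$ for $t>0$. In each open quadrant one of $|a|,|b|$ strictly decreases, so the clock cannot stay in one quadrant on an interval $(0,t)$. Thus $(0,\infty)$ is a union of complete cycles, which accumulate at $0$. Since $r(t)\to0$ as $t\to0$, infinitely many of them increase $r$. But after one such cycle $\xi=0$, and by (F2) $r$ never increases again. This contradiction shows that the system is quiet.

\emph{The machine halts at step $T$.} Choose $\eta\in(0,1)$ so that the strict inequalities in (F2) hold for all orbits that start with $\|\xi\|_\infty\le\eta$. Let
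$$\mathcal K=\{z\in\mathcal R:\ r>0,\ b>0,\ -r/2\le a\le0,\ \|p\|_\infty\le\eta r\}.$$
This is a cone, and its section $\mathcal K_1=\mathcal K\cap\{r=1\}$ is compact, since $b\ge\frac14$ on it. A solution from $\mathcal K_1$ has the whole interval with $a\le-r/2$ ahead of it, so its first cycle acts as a complete one. After $T+1$ cycles we have $p=0$, $r\ge\frac54$, $\|y\|_\infty\le1$ and $|\kappa|\le\frac14$. Just afterwards the solution is in the open set ${\rm int}\,\mathcal K\cap\{r>\frac98\}$. This happens before a time $T^*$ that does not depend on the solution.

By compactness, there is $\varepsilon>0$ such that every $\varepsilon$-solution from $\mathcal K_1$ meets the same open set before time $T^*$, and has $r>\frac12$ on $[0,T^*]$. If $z$ is an $\varepsilon$-solution and $\rho\ge1$, so is $z(t_0+\rho\,\cdot)/\rho$. Hence any $\varepsilon$-solution from $\mathcal K_1$ is in $\mathcal K$ at times $0=t_0<t_1<\cdots$ with
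$$r(t_{k+1})\ge\tfrac98r(t_k),\qquad t_{k+1}-t_k\le T^*r(t_k),\qquad r\ge\tfrac12r(t_k)\ \text{ on }[t_k,t_{k+1}].$$
Then $t_{k+1}\le9T^*r(t_k)$, and $t_k\to\infty$ because $\dot r$ is bounded. So $r(t)\ge t/(18T^*)$ for all $t$, and the system is escaping.
\end{proof}

\subsection{Normal form and removal of sliding}

We call a square matrix $C$ \emph{admissible} if its entries lie in $[0,1]$ and its diagonal entries equal $1$. We call it quiet or escaping if the relay system $\dot w\in-C\Sign(w)$ is.

\begin{lemma}[Normal form]\label{lem:normal}
From a relay system one can compute an admissible matrix with entries in $\{0,1\}$ that is quiet if the system is quiet, and escaping if the system is escaping. One can instead compute a rational admissible matrix with the same properties, whose size depends only on the numbers of coordinates, relays and medians in the system.
\end{lemma}

\begin{proof}
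\emph{Step 1: eliminating medians.} Take an innermost median $\mu=\med(g_1,g_2,g_3)$, so that the $g_j$ are linear. Replace it by a new coordinate $u$ with
$$\dot u\in-K\sum_{j=1}^3\Sign(u-g_j(z)),\qquad K=1+\max_j\sum_k|g_j(\gamma_k)| .$$
Along an $\varepsilon$-solution, $|\dot\mu|\le K$. If $u-\mu>\varepsilon$, at least two of the three new relays equal $1$, so $\dot u\le-K$. The case $u-\mu<-\varepsilon$ is symmetric. Thus if $u=\mu$ initially, then $|u-\mu|\le\varepsilon$ forever, and $z$ is an $O(\varepsilon)$-solution of the old system. Taking $\varepsilon=0$ shows that quietness is preserved, and taking $\varepsilon$ small shows that escape is preserved. We repeat until all $f_k$ are linear.

\emph{Step 2: a square system.} Add one relay for each coordinate, with $f_k$ equal to that coordinate and $\gamma_k=0$. The linear map $z\mapsto w=(f_k(z))_k$ is now injective. Put $B_{kl}=f_k(\gamma_l)$. Any $\varepsilon$-solution of $\dot w\in B\Sign(w)$ that starts at the image of $z^\circ$ is the image of the $\varepsilon$-solution $z^\circ+\sum_l\gamma_l\int_0^ts_l$. So both properties pass to this system. They are unchanged when $B$ is multiplied by a positive number.

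\emph{Step 3: signs and diagonal.} Write each equation as
$$\dot w_i=-s_i+\text{a sum of terms }c\,s_j\text{ with }|c|\le1 .$$
If we scale $B$ to be an integer matrix, we can take all $c=\pm1$. If instead we scale it so that $|B_{ij}|\le1$, we can use exactly two rational terms for each pair $(i,j)$. These choices give the two versions of the lemma.

For each term $c\,s_j$, add two new coordinates $u,u'$, with relays $s_u\in\Sign(u)$ and $s_{u'}\in\Sign(u')$, and equations
$$\dot u=-s_j-s_u,\qquad \dot u'=-s_u-s_{u'} .$$
Replace the term by $-c\,s_u$ if $c\ge0$, and by $-|c|\,s_{u'}$ if $c<0$. The new system has an admissible matrix. Along an $\varepsilon$-solution, $|u|$ cannot increase while $|u|>\varepsilon$, and likewise for $u'$. So the new coordinates stay in $[-\varepsilon,\varepsilon]$ if they start at $0$. Moreover,
$$-s_u=s_j+\dot u,\qquad -s_{u'}=-s_j-\dot u+\dot u' .$$
Subtracting from each $w_i$ a fixed linear combination of the new coordinates therefore gives an $O(\varepsilon)$-solution of $\dot w\in B\Sign(w)$, with the same initial value. Both properties are preserved, as in Step~1.
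\end{proof}

The gates constructed so far work by sliding along discontinuities. To obtain a Carath\'eodory solution we remove the sliding with a small, fast oscillation. Call a solution of $\dot w\in-C\Sign(w)$ \emph{regular} if, outside a locally finite set of times, all $w_i$ are nonzero and $\sum_i\sign w_i=0$.

\begin{lemma}[Dither]\label{lem:dither}
From an admissible $n\times n$ matrix $C$ one can compute an admissible matrix $C'$ of size $10n+8$, whose entries are $0$, $1$ or entries of $C$, with the following properties. If $C$ is quiet, so is $C'$. If $C$ is escaping, then $C'$ has a regular solution with $\liminf_{t\to\infty}\|w(t)\|/t>0$.
\end{lemma}

\begin{proof}
Add four groups of $g=n+1$ coordinates, indexed by $\nu$ modulo $4$. Let $S_\nu$ be the sum of the relays of group $\nu$, and $S=S_1+\dots+S_4$. Each coordinate of group $\nu$ has derivative $-S+S_{\nu+1}$, and the original coordinates obey
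\begin{equation}\label{eq:dither}
\dot w=-Cs-S_1\1 .
\end{equation}
The matrix $C_1$ of this system is admissible. Let $C'=C_1\oplus C_1$.

Suppose that $C$ is quiet, and take a solution for $C_1$ from the origin. The coordinates of group $\nu$ have a common value $\omega_\nu$, and $S_\nu\in g\Sign(\omega_\nu)$. Hence
$$g\,\frac{\dd}{\dd t}\sum_\nu|\omega_\nu|=-S^2+(S_1+S_3)(S_2+S_4)\le-\tfrac34S^2\le0 .$$
So all $\omega_\nu$ vanish. Then $S_{\nu+1}=S$ for every $\nu$, which forces all $S_\nu=0$. Now~\eqref{eq:dither} is the original system, and $w\equiv0$. Thus $C_1$ and $C'$ are quiet.

Suppose that $C$ is escaping, with data $z^\circ$ and $\varepsilon$. Let $(\omega_1,\omega_2)$ be a periodic solution of
$$\dot\omega_1=g\sign\omega_2,\qquad\dot\omega_2=-g\sign\omega_1,\qquad|\omega_1|+|\omega_2|=\varepsilon,$$
and put $\omega_3=-\omega_1$, $\omega_4=-\omega_2$. These functions solve the equations of the four groups, with $S=0$ and $S_1=-\dot\omega_2=\pm g$. Since $g>n$, every component of the right-hand side of~\eqref{eq:dither} has the sign of $-S_1$, whatever $s$ is. We can therefore solve~\eqref{eq:dither} piece by piece from $w(0)=z^\circ+\omega_2(0)\1$, and each $w_i$ vanishes at most once on each interval where $S_1$ is constant.

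The function $z=w-\omega_2\1$ satisfies $\dot z=-Cs$ and $\|z-w\|_\infty\le\varepsilon$. It is thus an $\varepsilon$-solution for $C$ from $z^\circ$, and it grows linearly. We have found a linearly growing solution for $C_1$ whose coordinates vanish only on a locally finite set. Together with its negative, it forms a regular solution for $C'$.
\end{proof}

\subsection{The communication graph}

Let $C$ be an admissible $n\times n$ matrix and let $d=11n$. Define $d\times d$ matrices $J=\1\1^\top$ and $\hat C$, and the adjacency matrix $A$, by
$$\hat C_{ij}=\begin{cases}C_{ij}&i,j\le n,\\0&i\le n<j,\\1&i>n,\end{cases}
\qquad\quad
A=\begin{pmatrix}J-\hat C&\hat C\\ \hat C&J-\hat C\end{pmatrix}.$$
We denote the nodes by $i^+$ and $i^-$, for $1\le i\le d$. For any vector $v$,
\begin{equation}\label{eq:rows}
(Av)_{i^\pm}=\begin{cases}\displaystyle\sum_{j\le d}v_{j^\pm}\mp\sum_{j\le n}C_{ij}(v_{j^+}-v_{j^-})&i\le n,\\[3mm]
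\displaystyle\sum_{j\le d}v_{j^\mp}&i>n .\end{cases}
\end{equation}
The matrix $A$ is nonnegative, has zero diagonal, and has all row and column sums equal to $d$. Its entries are in $\{0,1\}$ if those of $C$ are. The sets $Z^\pm=\{i^\pm:i>n\}$ form a complete bipartite core. Every node gives weight $1$ to all $10n$ nodes of one of these sets, and total weight $n$ to the other nodes. Every node is also listened to by a node of the core, so the graph is strongly connected.

\begin{proposition}[Embedding]\label{prop:graph}
If $C$ is quiet, every Krasovskii solution of~\eqref{eq:dynamics} on this graph converges to consensus. If $C$ has a regular solution with $\liminf_{t\to\infty}\|w(t)\|/t>0$, then~\eqref{eq:dynamics} has a Carath\'eodory solution as in Theorem~\ref{th:U}(b).
\end{proposition}

\begin{proof}
Suppose that $C$ is quiet. A solution that enters a consensus cube converges to consensus, so consider one that does not. Let $(x,v)$ be any of its limit solutions. It also avoids the consensus cubes, which are open. By Lemma~\ref{lem:limit}, it is enough to show that $x\equiv\theta\1$ for a threshold $\theta$.

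\emph{Only one threshold is involved.} Since $x$ is bounded on $\real$,
$$x(t)=\int_{-\infty}^te^{-d(t-u)}Av(u)\,\dd u .$$
So the nodes of $Z^\pm$ have a common opinion $\alpha_\pm(t)$. Let $\Delta$ be the supremum over time of the largest difference between two opinions. Entries of $v$ differ by at most $\Delta+1$. With $\delta=n(\Delta+1)/d$, formula~\eqref{eq:rows} gives $|x_{i^\pm}-\alpha_\mp|\le\delta$ for $i\le n$. It also gives
$$\frac{\dd}{\dd t}(\alpha_+-\alpha_-)=-d(\alpha_+-\alpha_-)-\sum_{j\le d}(v_{j^+}-v_{j^-}).$$
For $j>n$ we have $(\alpha_+-\alpha_-)(v_{j^+}-v_{j^-})\ge0$, because $Q$ is monotone. Hence
$$\frac{\dd}{\dd t}|\alpha_+-\alpha_-|\le-d\,|\alpha_+-\alpha_-|+n(\Delta+1),$$
and $|\alpha_+-\alpha_-|\le\delta$ on $\real$. Altogether $\Delta\le3\delta=3(\Delta+1)/11$, that is, $\Delta\le3/8$.

As $x$ avoids the consensus cubes, at each time all opinions are within $3/8$ of a common threshold $\theta$. By continuity $\theta$ does not depend on time. Put
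$$\tau=e^{dt},\qquad X(\tau)=2d\tau\,(x-\theta\1),\qquad s=2(v-\theta\1).$$
With a prime denoting $\dd/\dd\tau$, we obtain
\begin{equation}\label{eq:X}
X'=As,\qquad s\in\Sign(X),
\end{equation}
and $X$ extends continuously by $X(0)=0$. The coordinates of $X$ are never all positive or all negative.

\emph{The core stays on the threshold.} Let $X_\pm$ be the common value of $X$ on $Z^\pm$. If both were positive at some time, every coordinate would from then on increase at rate at least $10n-n=9n$, and all would become positive. Likewise they are never both negative. On the set $\{X_+>0\}$ we have $X_-'\ge9n$ almost everywhere. So almost everywhere on that set $X_-\ne0$, hence $X_-<0$, hence $X_+'\le-9n$. Since $X_+(0)=0$, it follows that $X_+\le0$. Reversing signs and exchanging the two sets gives $X_+\equiv X_-\equiv0$.

\emph{The other nodes follow $C$.} By~\eqref{eq:rows} we now have $\sum_{j\le d}s_{j^+}=\sum_{j\le d}s_{j^-}=0$ almost everywhere. For $i\le n$, therefore,
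$$X_{i^\pm}'=\mp2(C\sigma)_i,\qquad\text{where }\sigma_j=\tfrac12(s_{j^+}-s_{j^-}).$$
So $X_{i^-}=-X_{i^+}$. The functions $w_i=X_{i^+}/2$ satisfy $\sigma_i\in\Sign(w_i)$, $w'=-C\sigma$ and $w(0)=0$. Since $C$ is quiet, $X\equiv0$, that is, $x\equiv\theta\1$.

\smallskip
Suppose now that $w$ is a regular solution with linear growth. Put $X_{i^\pm}=\pm2w_i$ for $i\le n$, and $X_{i^\pm}=\pm(-1)^i$ for $i>n$. Outside a locally finite set of times all coordinates are nonzero, and $s=\sign X$ satisfies $s_{j^-}=-s_{j^+}$ and $\sum_{j\le d}s_{j^+}=0$. By~\eqref{eq:rows}, $X$ solves~\eqref{eq:X}. Define
$$x(t)=\tfrac12\1+\frac{X(\tau)}{2d\tau},\qquad\tau=\tau_0e^{dt}.$$
Since $\|X(\tau)\|_\infty\le\|X(0)\|_\infty+d\tau$, all opinions stay in $(-\frac12,\frac32)$ if $\tau_0$ is large. Their quantized values are then $\frac12(\1+s)$ outside a locally finite set of times, so $x$ is a Carath\'eodory solution. Its average is $\frac12$. Its distance from $\real\1$ is therefore $\|X(\tau)\|/(2d\tau)$, which has a positive lower limit.
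\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:U}]
Apply in turn Proposition~\ref{prop:machine}, the first version of Lemma~\ref{lem:normal}, Lemma~\ref{lem:dither} and Proposition~\ref{prop:graph}. This gives (a) and (b). Carath\'eodory solutions are Krasovskii solutions, so for either notion all solutions converge to consensus exactly when the machine does not halt.

For the last claim, take a fixed machine whose halting is undecidable as a function of its input $m$. Add a first instruction that loads $m$ into the first counter. Its affine maps $F_B$ involve the rational constant $1-2^{-m}$, and the numbers of coordinates, relays and medians in Proposition~\ref{prop:machine} do not depend on $m$. With the second version of Lemma~\ref{lem:normal}, the number of nodes does not depend on $m$ either.
\end{proof}

\begin{remark}[Certificates]
The machines that do not halt cannot be enumerated by an algorithm. By Theorem~\ref{th:U}, neither can the directed graphs that guarantee consensus. So any sound family of finite, mechanically checkable certificates of consensus misses some graph on which all solutions do reach consensus.
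\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have answered the question of~\cite{CF} on when all solutions of~\eqref{eq:dynamics} converge to consensus. On undirected graphs the condition is spectral for Krasovskii solutions and combinatorial for Carath\'eodory solutions. On directed graphs no computable condition exists for either notion.

These results are about guarantees from every initial condition. The non-consensus solutions built in Theorems~\ref{th:K} and~\ref{th:U} start from special points, and we make no claim that they are seen from random ones. The graphs in Theorem~\ref{th:U} are also large and dense. It remains open whether consensus is decidable on directed graphs of bounded degree with unit weights, and what the least number of nodes is for which the weighted problem is undecidable.

\end{document}
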